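\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Channel-Driven Posterior Sampling Without Log-Concavity:
Order-Optimal Energy for Gaussian Observations Under KL Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Channel-driven sampling uses the noise of a wireless uplink as the Monte Carlo noise of federated Bayesian learning. Its convergence guarantees have been obtained for specific protocols and strongly log-concave posteriors. This paper determines the energy required when the prior has an arbitrary shape. A parameter is drawn from a known prior on the ball of radius $\sqrt d$ in $\mathbb R^d$, and each of $K$ devices observes it in unit Gaussian noise. The devices share a Gaussian multiple-access channel with noise power $N_0$, under a hard energy budget. Computation is unrestricted. Let $2\le K\le e^d$ and $d^{-1/2}\log^2d\lesssim\varepsilon\lesssim d$. Under the worst prior, the energy per device needed to sample the posterior with average Kullback--Leibler (KL) error $\varepsilon$, in either direction, is
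\[
\Theta\Big(dN_0\log\big(1+\tfrac1K\min\{d/\varepsilon,\ d^{3/4}/\sqrt\varepsilon\}\big)\Big),
\]
with absolute constants. The lower bound allows arbitrary local updates, coding, feedback and common randomness, and it holds already for two devices. The upper bound needs no feedback. It uses the channel noise as the Gaussian increment of one reverse diffusion step.
\end{abstract}

\section{Introduction}

Bayesian learning quantifies uncertainty through samples from a posterior distribution. When the data are held by wireless devices, these samples must be produced over a noisy uplink. Since a sampler needs randomness anyway, the noise need not be harmful. This observation underlies \emph{channel-driven sampling} \cite{cdmc,wflmc}.

Zhang, Liu, Simeone and Zhu \cite{wfald} combined this idea with federated averaging Langevin dynamics \cite{deng,plassier}. Their protocol, WFALD, alternates local updates with over-the-air aggregation. Their analysis shows that channel noise costs nothing above a threshold on the signal-to-noise ratio (SNR). As in \cite{wflmc}, it assumes smooth and strongly convex costs, and it concerns one protocol. Later work has reduced the number of rounds over noiseless links \cite{afhmc}. These results do not say how much energy is needed for a multimodal posterior, or whether local updates and feedback can reduce it.

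Limits that hold for all encoders are known for over-the-air \emph{estimation} \cite{gastpar,lee}. Sampling is a different task. The server need not learn the posterior, but its output must have the right law given the data. In this respect it resembles a reduction between statistical experiments in the sense of Le Cam (see \cite{lou}).

We settle both questions for a Gaussian likelihood and KL loss, in the minimax sense over priors on a ball and up to constant factors. The contributions are the following.
\begin{itemize}
\item \textbf{Channel-driven denoising:} We give a protocol without feedback that delivers the sufficient statistic with noise variance $1/T$. For every prior, its KL error is $O(\min\{d/T,d^{3/2}/T^2\})+e^{-d}$.
\item \textbf{Converse for all protocols:} We show that no interactive protocol improves on its energy by more than a constant factor under the worst prior. The bound holds for every $K\ge2$, with no many-device limit, and for $1\lesssim T\lesssim d/\log d$.
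\item \textbf{Energy law:} For constant KL error and $2\le K\le e^d$, each device needs energy $\Theta(dN_0\log(1+d^{3/4}/K))$. For $2\le K\le d^{0.49}$, the order $dN_0\log d$ is also tight in total variation and in the 2-Wasserstein distance used in \cite{wfald}.
\end{itemize}

Several ingredients are borrowed. The transmitters use modulo-lattice modulation \cite{kochman,nazer}. The receiver is analyzed with the Girsanov and martingale arguments used for diffusion models \cite{chen,benton}. Good codes are known to produce a jump in the minimum mean squared error (MMSE) \cite{merhav}, and the scale $d^{-1/2}$ for its width appears in \cite{dytso}. The converse uses a change of measure from channel coding \cite{ppv} and the product structure of transcripts from communication complexity \cite{baryossef}. It is related in spirit to the solution of Cover's relay problem \cite{wu}, which treats all codes but a one-way link. Our main new steps are an exponential information bound for feedback protocols (Lemma~\ref{lem:info}), a bound on the measure of near-ties among codewords (Lemma~\ref{lem:ties}), and a stopping argument that combines them.

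\section{System Model}

Throughout, $c,C>0$ are absolute constants that may change from line to line, $d$ exceeds an absolute constant, and logarithms are natural. We write $\varphi_t$ for the density of $\cN(0,tI)$.

\subsection{Learning Problem}

The parameter $\theta\in\mathbb R^d$ is drawn from a prior supported on $\{\|\theta\|^2\le d\}$. The prior is known to all nodes and is otherwise arbitrary. Device $k\in\{1,\dots,K\}$ holds
\begin{equation}
v_k=\theta+g_k,\qquad g_k\sim\cN(0,I)\ \text{i.i.d.}
\end{equation}
We denote the global data set by $\cD=(v_1,\dots,v_K)$ and the global posterior by $\pi_\cD$. The posterior depends on the data only through
\begin{equation}
\xi=\frac1{\sqrt K}\sum_{k=1}^Kv_k=m+g,\qquad m=\sqrt K\,\theta,
\end{equation}
where $g\sim\cN(0,I)$. We identify laws of $\theta$ with laws of $m$, and write $p$ for the prior of $m$.

Because the prior is arbitrary, the model includes nonlinear regression on common inputs. For instance, $\theta$ may collect the bounded outputs of a neural network at $d$ inputs. The weights are then drawn from their prior conditioned on the sampled $\theta$.

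\subsection{Communication Model}

The uplink is used $n$ times, where $n$ is any finite number. The server receives
\begin{equation}
y_i=\sum_{k=1}^Kx_{k,i}+z_i,\qquad z_i\sim\cN(0,N_0)\ \text{i.i.d.}
\end{equation}
The downlink is noiseless and unlimited. Accordingly, $x_{k,i}$ may be any measurable function of $v_k$, of private and common randomness, and of $y_1,\dots,y_{i-1}$. For all values of these arguments we require
\begin{equation}\label{eq:energy}
\sum_{i=1}^nx_{k,i}^2\le\cE\,dN_0,\qquad k=1,\dots,K.
\end{equation}
We call $\cE$ the \emph{normalized energy}, and we set $N_0=1$ by rescaling. A protocol with at most $R$ rounds and energy $P$ per round, such as WFALD, satisfies \eqref{eq:energy} with $\cE=R\cdot\mathsf{SNR}$, where $\mathsf{SNR}=P/(dN_0)$.

\subsection{Performance Criterion}

The server outputs one sample $\hat\theta$, computed from the received signal and its own randomness. Let $q_\cD$ be the law of $\hat\theta$ given $\cD$. This law averages over the channel noise, which can therefore serve as sampling noise. The \emph{KL errors} are
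\begin{equation}\label{eq:kl}
\E\,D(\pi_\cD\|q_\cD)\qquad\text{and}\qquad\E\,D(q_\cD\|\pi_\cD),
\end{equation}
with the expectation taken over data drawn from the model. For either one, $\cE^*(\varepsilon)$ denotes the infimum of the $\cE$ for which every prior admits a protocol with error at most $\varepsilon$. It depends on $d$ and $K$. We also use the total variation distance $\TV$, and the 2-Wasserstein distance $W_2$ between laws of $\theta$.

\section{Channel-Driven Denoising}

\subsection{Overview of the Protocol}

Fix a precision $T\ge4$ and set $h=2/T$. Except in a rare outage, the transmitters described below provide the server with
\begin{equation}\label{eq:front}
\hat\xi=\xi+z/\sqrt T,
\end{equation}
where $z\sim\cN(0,I)$ is one block of channel noise. Define $p_t=p*\varphi_t$, its score $s_t=\nabla\log p_t$, and the posterior at noise level $t$,
\[
p_t(dm\,|\,\zeta)\propto\varphi_t(\zeta-m)\,p(dm).
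\]
The target is $p_1(\cdot\,|\,\xi)$. The server draws $z'\sim\cN(0,I)$ and forms $\xi_\pm=\hat\xi\pm z'/\sqrt T$. Given the data, these are independent $\cN(\xi,hI)$ vectors. It then computes
\begin{equation}\label{eq:rx}
\hat\zeta=\xi_-+h\,s_{1+h}(\xi_+),\qquad \sqrt K\,\hat\theta\sim p_{1-h}(\cdot\,|\,\hat\zeta).
\end{equation}
The first equation is a reverse diffusion step of length $h$ from the unknown point $\xi$. The noise in $\xi_-$ has exactly the variance that this step requires.

\subsection{Signal Design and Power Control}

Let $\rho=C_0\sqrt d$ for a large absolute constant $C_0$, and let $\bar v_k$ be the projection of $v_k$ onto the ball of radius $\rho$.

If $T\le K$, one uncoded block of $d$ symbols suffices. Device $k$ sends $\sqrt{T/K}\,\bar v_k$, and the server sets $\hat\xi=y/\sqrt T$.

If $T>K$, we round $T$ up to $4^rK$ with $r$ an integer, and use $r+1$ blocks. In every dimension there is a lattice whose covering radius is at most three times its packing radius \cite{rogers}. Let $\Lambda$ be such a lattice with packing radius $3\rho$, and let $\bmod\ \Lambda$ denote reduction to its Voronoi cell. Device $k$ sends $\bar v_k$ in block $0$ and $2^j\bar v_k\bmod\Lambda$ in block $j=1,\dots,r$. The server computes $a^{[0]}=y^{[0]}$ and
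\[
a^{[j]}=a^{[j-1]}+2^{-j}\big[(y^{[j]}-2^ja^{[j-1]})\bmod\Lambda\big],
\]
and sets $\hat\xi=a^{[r]}/\sqrt K$. Suppose that all noise blocks satisfy $\|z^{[j]}\|<\rho$. By induction, the bracket equals $z^{[j]}-2z^{[j-1]}$ and $a^{[j]}=\sum_k\bar v_k+2^{-j}z^{[j]}$.

We say that an \emph{outage} occurs if some $\|v_k\|>\rho$ or some $\|z^{[j]}\|\ge\rho$. Outside an outage, \eqref{eq:front} holds with $z$ the last noise block. For $K,T\le e^d$ and $C_0$ large, an outage has probability at most $\delta=e^{-20d}$. In both cases the normalized energy satisfies
\begin{equation}\label{eq:cost}
\cE\le C\log(1+T/K).
\end{equation}

\subsection{Error Analysis}

\begin{theorem}\label{th:ach}
Let $K\le e^d$ and $4\le T\le e^d$. For every prior, the protocol satisfies \eqref{eq:cost}, and both KL errors in \eqref{eq:kl} are at most
\begin{equation}
\min\Big\{\frac{4d}T,\ \frac{44\,d^{3/2}}{T^2}\Big\}+e^{-d}.
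\end{equation}
\end{theorem}

The proof is in Appendix~A. To interpret the bound, consider a server that treats $z$ as a nuisance and computes the posterior given $\hat\xi$. The average divergence from $\pi_\cD$ to that posterior is $I(m;\xi\,|\,\hat\xi)\le d/(2T)$. The second term of the minimum improves on this rate once $T\gg\sqrt d$.

At higher precision, the error decays exponentially. The server achieves this by replaying the channel noise as the Brownian motion of a Langevin diffusion (Appendix~B).

\begin{proposition}\label{pr:full}
In the setting of Theorem~\ref{th:ach}, with the same transmitters, there is a receiver with
\[
\E\,\TV(\pi_\cD,q_\cD)\le Cd\,e^{-cT/d}+2e^{-d}.
\]
If the prior is log-concave, the bound improves to $C\sqrt d\,e^{-cT}+e^{-d}$.
\end{proposition}

\section{Fundamental Limits}

\subsection{Converse}

The next theorem is the main technical result. It applies to every protocol of Sec.~II.

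\begin{theorem}\label{th:conv}
There are absolute constants $c,C>0$ with the following property. Let $K\ge2$ and $C\le T\le d/(C\log d)$. There is a prior such that, for every protocol with
\[
\cE\le c\log(1+T/K),
\]
the following bounds hold together with probability at least $c\min\{1,\sqrt d/T\}$ over the data:
\begin{gather*}
D(\pi_\cD\|q_\cD)\ge cd/T,\qquad D(q_\cD\|\pi_\cD)\ge cd/T,\\
\TV(\pi_\cD,q_\cD)\ge1/2,\qquad W_2^2(\pi_\cD,q_\cD)\ge cd/K.
\end{gather*}
In particular, both KL errors are at least $c^2\min\{d/T,\,d^{3/2}/T^2\}$.
\end{theorem}

The proof is in Appendices~C and~D. The prior is uniform on a code whose rate is close to the capacity of the channel $m\mapsto\xi$. With the stated probability, the true word leads all other words combined by about $d/T$ nats. The posterior is then nearly a point mass, so the server must find that word.

To show that it cannot, we reveal all the data except part of the noise in two groups of devices. Given the transcript, the groups are independent. A word with such a narrow lead must score near the top of the server's shortlist in both groups. With limited energy, few shortlisted words can be near the top in one group. By independence, the other group is unlikely to favor any of these few.

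\subsection{The Energy Law}

\begin{theorem}\label{th:law}
There are absolute constants $c,C>0$ such that the following holds. Let $2\le K\le e^d$ and $Cd^{-1/2}\log^2d\le\varepsilon\le d/C$, and set
\[
T_\varepsilon=\min\{d/\varepsilon,\ d^{3/4}/\sqrt\varepsilon\}.
\]
For either KL error,
\[
c\log(1+T_\varepsilon/K)\le\cE^*(\varepsilon)\le C\log(1+T_\varepsilon/K).
\]
\end{theorem}
\begin{proof}
The function $\min\{d/T,d^{3/2}/T^2\}$ equals $\varepsilon$ at $T=T_\varepsilon$. Apply Theorem~\ref{th:ach} with $T=10T_\varepsilon$, and Theorem~\ref{th:conv} with $T$ a small constant multiple of $T_\varepsilon$. The range of $\varepsilon$ makes both choices admissible. Finally, $\log(1+ax)/\log(1+x)$ lies between $1$ and $a$ for all $a,x>0$.
\end{proof}

Consider a constant error $\varepsilon$. If $K\ge d^{3/4}$, the total energy of all devices is $\Theta(N_0d^{7/4})$, so each added device lowers the cost to the others in proportion. If $K$ is polynomially smaller than $d^{3/4}$, each device must spend $\Theta(dN_0\log d)$. At a fixed SNR, this forces $\Omega(\log d)$ rounds. In both regimes, local updates and feedback improve the minimax energy by at most a constant factor.

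\begin{corollary}\label{co:tv}
Consider the normalized energy needed under the worst prior.
\begin{enumerate}
\item If $2\le K\le d^{0.49}$, it is $\Theta(\log d)$ for each of the targets $\E\,\TV\le c$ and $\E\,W_2^2\le cd/K$, where $c$ is a small absolute constant.
\item Fix $a\ge1/2$, let $d$ be large in terms of $a$, and let $2\le K\le e^d$. For the target $\E\,\TV\le d^{-a}$, it lies between
\[
c\log\Big(1+\frac d{K\log d}\Big)\ \text{ and }\ C_a\log\Big(1+\frac{d\log d}K\Big).
\]
For log-concave priors, $C_a\log(1+K^{-1}\log d)$ suffices.
\end{enumerate}
\end{corollary}
\begin{proof}
For the lower bounds, use Theorem~\ref{th:conv} with $T=\sqrt d$ and with $T=d/(C\log d)$. For the upper bounds, use Proposition~\ref{pr:full} with $T=C_ad\log d$, or with $T=C_a\log d$ in the log-concave case. Note that $W_2^2\le4d\,\TV$ for laws on the ball.
\end{proof}

Thus, repurposing the channel noise up to an error $d^{-a}$ takes precision $O(\log d)$ for log-concave priors, and precision $d$, up to logarithmic factors, for the worst prior.

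\section{Conclusion}

For Gaussian observations and arbitrary priors on a ball, we have determined the energy needed for over-the-air posterior sampling under KL loss, up to absolute constants. Some questions remain open. At constant total variation error and large $K$, our bounds only place the required precision between $d^{1/2}$ and $d^{3/4}$. The converse uses a hard energy budget and does not cover a budget in expectation. Finally, the receiver uses exact scores and posterior draws, and we make no claim about its computational cost.

\appendix

\subsection{Proof of Theorem~\ref{th:ach}}

Let $\zeta_t=m+B_t$, where $B$ is a Brownian motion with $B_1=g$, so that $\zeta_1=\xi$. Put $S_t=s_t(\zeta_t)$ and $J(t)=\E\|S_t\|^2$. By Tweedie's formula, $S_t=-\E[B_t/t\,|\,\zeta_u,\,u\ge t]$. Hence $S_t$ is a backward martingale, $J(t)\le d/t$, and $\E\ip{S_t}{S_u}=J(u)$ for $t\le u$. Define
\[
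\Gamma=\int_{1-h}^1\E\|S_t-S_{1+h}\|^2dt=\int_{1-h}^1\big(J(t)-J(1+h)\big)dt.
\]

\emph{Step 1: the ideal link.} Condition on $\cD$. Let $\bar\mu$ be the law of $(\xi_+,\xi_-)$ under \eqref{eq:front}, and let $\mu^*$ be the law of $(\zeta_{1+h},\,\zeta_{1-h}-hS_{1+h})$. The receiver \eqref{eq:rx} maps $\mu^*$ exactly to $\pi_\cD$. Let $\bar q_\cD$ be the image of $\bar\mu$. The first marginals of $\bar\mu$ and $\mu^*$ agree, so we compare the law of $\zeta_{1-h}$ with $\cN(\xi+hS_{1+h},hI)$, given $(\xi,\zeta_{1+h})$.

By time reversal \cite{hp},
\[
\zeta_{1-h}=\xi+\int_{1-h}^1S_t\,dt+\bar B_h,
\]
where $\bar B$ is a Brownian motion independent of $(\zeta_u)_{u\ge1}$. Girsanov's theorem gives $\E D(\mu^*\|\bar\mu)\le\Gamma/2$.

For the other direction, the conditional density of $\zeta_{1-h}$ is $p_{1-h}(\cdot)\varphi_h(\xi-\cdot)/p_1(\xi)$. With $\hat\zeta=\xi+hS_{1+h}+\bar B_h$, we get
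\[
\E D(\bar\mu\|\mu^*)=\tfrac h2J(1+h)-\E\log p_{1-h}(\hat\zeta)+\E\log p_1(\xi).
\]
The difference $U=\hat\zeta-\zeta_{1-h}=\int_{1-h}^1(S_{1+h}-S_t)dt$ satisfies $\E\ip{S_{1-h}}U=-\Gamma$ and $\E\|U\|^2\le h\Gamma$. Since $\nabla^2\log p_{1-h}\succeq-I/(1-h)$,
\[
\E\log p_{1-h}(\hat\zeta)\ge\E\log p_{1-h}(\zeta_{1-h})-\Gamma-\frac{h\Gamma}{2(1-h)}.
\]
De Bruijn's identity gives
\[
\E\log p_{1-h}(\zeta_{1-h})-\E\log p_1(\xi)=\tfrac12\big(\Gamma+hJ(1+h)\big).
\]
Combining these, $\E D(\bar\mu\|\mu^*)\le\Gamma/(2-2h)\le\Gamma$.

\emph{Step 2: the slope of $J$.} Let
\[
A_t=\frac{\operatorname{tr}\nabla^2p_t}{p_t}(\zeta_t)=\frac1t\,\E\Big[\frac{\|B_t\|^2}t-d\,\Big|\,\zeta_t\Big].
\]
Differentiate $J=\int\|\nabla p_t\|^2/p_t$ using the heat equation, and integrate by parts, which is justified by the compact support of $p$. This yields
\[
-J'(t)=\E A_t^2-\tfrac12\E\big[A_t\|S_t\|^2\big].
\]
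By Jensen's inequality, $\E A_t^2\le2d/t^2$ and $\E\|S_t\|^4\le d(d+2)/t^2$. The Cauchy--Schwarz inequality then gives $-J'(t)\le4d^{3/2}/t^2$. As $h\le1/2$,
\[
\Gamma\le h\big(J(1-h)-J(1+h)\big)\le\min\{2hd,\ 11h^2d^{3/2}\}.
\]
With $h=2/T$, this is the main term of the theorem.

\emph{Step 3: outages.} For $t\ge1/2$, the log-density of $p_t(\cdot|\zeta)$ with respect to $p$ is at most $C(Kd+\|\zeta\|^2)$ in absolute value. In the actual protocol, $\E[\|\hat\zeta\|^4\,|\,\cD]\le C(Kd)^2$ for all $\cD$. By convexity and the Cauchy--Schwarz inequality, data sets with some $\|v_k\|>\rho$ contribute at most $CKd\sqrt\delta$ to either error.

Fix any other $\cD$ and drop the subscript. By Jensen's inequality, $\log(d\pi/dq)$ and $\log(d\pi/d\bar q)$ are at most $H=CKd$. We use $D(\alpha\|\beta)=\int\log(d\alpha/d\beta)\,d\alpha$ for finite measures. It is subadditive by the log-sum inequality, and it contracts under Markov kernels.

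Write $q=q'+q''$, where $q''$ comes from outages and has mass $\delta'\le\delta$. Since $q'\le\bar q$,
\begin{align*}
D(q\|\pi)&\le D(q'\|(1-\delta')\pi)+D(q''\|\delta'\pi)\\
&\le D(\bar\mu\|\mu^*)+\delta(H+2)+CKd\sqrt\delta.
\end{align*}

Next, let $\cB$ be the set of pairs $(\xi_+,\xi_-)$ for which $\sqrt T((\xi_++\xi_-)/2-\xi)$ has norm below $\rho$. On $\cB$, the actual law of the pair dominates $(1-\delta)\bar\mu$, and $\bar\mu(\cB^c)\le\delta$. Under $\mu^*$, averaged over the data, this vector is a standard Gaussian minus $S_{1+h}/\sqrt T$. Since $\E e^{\|S_{1+h}\|^2/4}\le2^{d/2}$, we have $\E\mu^*(\cB^c)\le\delta$ for $C_0$ large. Let $\pi'$ and $\pi''$ be the images of the restrictions of $\mu^*$ to $\cB$ and $\cB^c$. Then
\begin{align*}
D(\pi\|q)&\le D(\pi'\|(1-\delta)q)+D(\pi''\|\delta q)\\
&\le D(\mu^*\|\bar\mu)+5\delta+\mu^*(\cB^c)(H+20d).
\end{align*}
Because $K\le e^d$ and $\delta=e^{-20d}$, the extra terms average to less than $e^{-d}$. \hfill$\Box$

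\subsection{Proof of Proposition~\ref{pr:full}}

Outages cost at most $\delta$ in total variation, so assume \eqref{eq:front}. From $\hat\xi$ and an independent Brownian bridge, the server builds $Y_u=u\xi+W_u$ for $u\le T$, where $W$ is a Brownian motion independent of the data.

If the prior is log-concave, set $h=1/2$. Otherwise set $h=1/(128d)$ and condition the prior on $\|m-Y_1\|\le4\sqrt d$. On average, this changes the posterior by $\PP(\chi_d^2>8d)\le e^{-d}$ in total variation. In both cases, the resulting prior satisfies $\nabla^2\log p_{1-h}\preceq I/(2h)$. Hence $\nu\propto p_{1-h}(\cdot)\varphi_h(\xi-\cdot)$ is $\alpha$-strongly log-concave with $\alpha=1/(2h)$.

The Langevin diffusion of $\nu$ is
\[
dX_t=\big(s_{1-h}(X_t)-X_t/h\big)dt+d\big(t\xi/h+\sqrt2\,W'_t\big),
\]
with $W'$ a Brownian motion. The last bracket can be realized as $2h(Y_{1+t/(2h^2)}-Y_1)$. The server can therefore run the diffusion exactly from $X_0=Y_1$ until $t=2h^2(T-1)$, without knowing $\xi$. It outputs a draw from $p_{1-h}(\cdot|X_t)$, a kernel that maps $\nu$ to the posterior.

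For an $\alpha$-strongly log-concave target and a fixed starting point, the reverse transport inequality (see \cite{ac}) states
\[
D(\mathrm{law}(X_t)\|\nu)\le\frac{\alpha\int\|X_0-\zeta\|^2\nu(d\zeta)}{2(e^{2\alpha t}-1)}.
\]
Here $\alpha t=h(T-1)$. A draw from $\nu$ has the form $(1-h)\xi+hm'+\cN(0,h(1-h)I)$, with $m'$ a posterior draw, so the integral has mean at most $Cd$. Pinsker's inequality gives both bounds when $\alpha t\ge1$, and they are trivial otherwise. \hfill$\Box$

\subsection{Three Lemmas for the Converse}

The first lemma says that independent devices cannot reveal much more than their total energy, even with feedback and even on rare events. Its last step is the usual passage from Sibson's information to probabilities \cite{egi}.

\begin{lemma}[Energy and Information]\label{lem:info}
Let $b$ devices hold independent variables $\omega_k\sim P_k$, and put $P=\bigotimes_kP_k$. They use a Gaussian multiple-access channel with unit noise variance and feedback, each with energy at most $E$ for all inputs and histories. For every jointly measurable family of sets $\cT(y)$ indexed by the received sequence,
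\[
\PP\big(\omega\in\cT(y)\big)\le e^{2bE}\sup_yP\big(\cT(y)\big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Fix $y\in\mathbb R^n$, and let $x_k(\omega_k)\in\mathbb R^n$ be the signal of device $k$ along this history. Put $\bar x_k=\E_Px_k$, $V=\sum_k(x_k-\bar x_k)$ and $u=y-\sum_k\bar x_k$. The density of the received sequence is $f(y|\omega)=\varphi_1(u-V)$. The function $f^*(y)=\E_P\varphi_1(u-2V)$ is the output density of the causal protocol that sends $2x_k-\bar x_k$, so it integrates to one.

Let $\nu\propto e^{-\|u-V\|^2}P$, with marginals $\nu_k$, and put $\Sigma=\sum_kD(\nu_k\|P_k)$. Since $P$ is a product,
\begin{align*}
\log\E_Pe^{-\|u-V\|^2}&=-\E_\nu\|u-V\|^2-D(\nu\|P)\\
&\le-\|u-\E_\nu V\|^2-\Sigma.
\end{align*}
Now let $\nu'=\bigotimes_k\frac12(\nu_k+P_k)$. Under $\nu'$, the vector $2V$ has mean $\E_\nu V$ and total variance at most $4bE$. Also, $D(\nu'\|P)\le\Sigma/2$ by convexity. The Gibbs variational principle gives
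\[
\log\E_Pe^{-\|u-2V\|^2/2}\ge-\tfrac12\|u-\E_\nu V\|^2-2bE-\tfrac12\Sigma.
\]
Therefore $(\E_Pf(y|\omega)^2)^{1/2}\le e^{2bE}f^*(y)$. Apply the Cauchy--Schwarz inequality to $\E_P[f(y|\omega)\mathbf 1_{\cT(y)}]$ and integrate over $y$.
\end{proof}

From now on, $T$ is as in Theorem~\ref{th:conv}, and
\[
\tau=d/T,\qquad\Delta=\tau/20,\qquad M=\lceil2^{d/2}e^{-\Delta}\rceil.
\]
Taking the constant in that theorem large, we have $80\log d\le\tau\le d/100$. Define
\begin{equation}\label{eq:L}
L(m,\xi)=\log\frac{\varphi_1(\xi-m)}{M\varphi_2(\xi)}=\kappa+\frac{\|m\|^2}2-\frac{\|\xi-2m\|^2}4,
\end{equation}
where $\kappa=\log(2^{d/2}/M)\in[\Delta-1,\Delta]$.

\begin{lemma}[Codebook]\label{lem:code}
For an absolute constant $\delta_0>0$, there is a set $\cM$ of $M$ words with $d\le\|m\|^2\le d+\sqrt d$ such that:
\begin{enumerate}
\item[(a)] distinct words are at distance at least $\delta_0\sqrt d$;
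\item[(b)] fewer than $d$ words lie within distance $\delta_0\sqrt d$ of any affine subspace of dimension at most $d/8$;
\item[(c)] for $m$ uniform on $\cM$ and $\xi=m+g$, we have $\E\sum_{m'\ne m}e^{L(m',\xi)}\le40$.
\end{enumerate}
\end{lemma}
\begin{proof}
Draw the words independently from $\cN(0,I)$ conditioned on the norm constraint. Their density is at most $10\varphi_1$. The quantity in (c) thus has mean at most $10$ over the codebook, and (c) holds with probability at least $3/4$. Property (a) fails with probability at most $M^2(C\delta_0)^d$.

If (b) fails, some $j=\lfloor d/2\rfloor$ words lie within $\delta_0\sqrt d$ of a linear subspace of dimension at most $j/2$. Let $X$ be the matrix with these columns. The eigenvalues of $X^{\mathsf T}X$ sum to at most $2dj$, and the smallest $\lfloor j/2\rfloor$ of them sum to at most $\delta_0^2dj$. The arithmetic--geometric mean inequality, applied to each half, gives $\det X^{\mathsf T}X\le(4d)^j\delta_0^{j-1}$.

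For standard Gaussian columns, this determinant is a product of $j$ independent chi-squared variables with at least $d/2$ degrees of freedom. Each has a moment of order $-d/8$ bounded by $(C/d)^{d/8}$. By Markov's inequality and a union bound, (b) fails with probability at most $(10M)^j(C^j\delta_0^{j-1})^{d/8}$. For small $\delta_0$, both failure probabilities are below $1/4$.
\end{proof}

\begin{lemma}[Near-Ties Are Rare]\label{lem:ties}
Let $\sigma>0$, and let $\cL\subseteq\cM$ have at most $e^{2\tau}$ words, with arbitrary real offsets $o_m$. Let $\cT$ be the set of $x\in\mathbb R^d$ at which at least $e^{\tau/4}$ of the scores $\sigma\ip mx+o_m$, $m\in\cL$, are within $3\tau$ of the largest. Then, for an absolute constant $C_1\ge1$,
\[
\int_\cT\varphi_1(x)\,dx\le\Big(\frac{C_1}{\sigma^2T}\Big)^{d/16}.
\]
\end{lemma}
\begin{proof}
Consider the law on $\cL$ proportional to $\exp((\sigma\ip mx+o_m)/24)$. Let $a(x)$ be its mean and $\Sigma(x)$ its covariance, so that $\nabla a=\sigma\Sigma/24$. For $x\in\cT$, each word has mass at most $e^{\tau/8-\tau/4}\le1/(2d)$. Apply Lemma~\ref{lem:code}(b) to the affine subspace through $a(x)$ spanned by the top $\lfloor d/8\rfloor$ eigenvectors of $\Sigma(x)$. At least half of the mass is farther than $\delta_0\sqrt d$ from it. The remaining eigenvalues therefore sum to at least $\delta_0^2d/2$, so at least $d/8$ eigenvalues of $\Sigma(x)$ are at least $\delta_0^2/2$.

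Let $j=\lfloor T/2\rfloor$. By Maurey's argument \cite{pisier}, that is, by averaging $j$ independent draws, $a(x)$ lies within $\sqrt{2d/j}\le\sqrt{8\tau}$ of an average of $j$ words of $\cL$. There are at most $e^{2\tau j}\le e^d$ such averages. Fix one of them, $a_0$, and let $\cT_0$ be the part of $\cT$ where $\|a(x)-a_0\|\le\sqrt{8\tau}$. The map
\[
F(x)=x+\sqrt{T/8}\,\big(a(x)-a_0\big)
\]
is the gradient of a strongly convex function, so it is injective. On $\cT_0$ we have $\|F(x)\|^2\le2\|x\|^2+2d$, whence $\varphi_1(x)\le e^d\varphi_2(F(x))$. We also have $\det\nabla F\ge(c\,\sigma\sqrt T)^{d/8}$ there. Changing variables gives $\int_{\cT_0}\varphi_1\le e^d(c\,\sigma\sqrt T)^{-d/8}$. Summing over $a_0$ proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{th:conv}}

Let $m$ be uniform on $\cM$. Since $K\ge2$, the parameter $\theta=m/\sqrt K$ lies in the required ball. Let $\hat m$ be the word nearest to $\sqrt K\hat\theta$, and let $\PP$ denote the resulting joint law.

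Let $\QQ$ be the law obtained by running the same protocol on the data $v_k=m_0/\sqrt K+g_k$, where $m_0\sim\cN(0,I)$. By sufficiency of $\xi$, the law of $\cD$ given the word $m$ has density $Me^{L(m,\xi)}$ with respect to its law under $\QQ$. Hence
\begin{multline}\label{eq:com}
\PP\big(\hat m=m,\ \Delta\le L(m,\xi)\le2\Delta\big)\\
\le e^{2\Delta}\,\QQ\big(\Delta\le L(\hat m,\xi)\le2\Delta\big).
\end{multline}
In Steps 1--5 we work under $\QQ$ and show that the last probability is at most $11e^{-\tau/4}$.

\emph{Step 1: parameters.} For a large absolute constant $C_2$, put
\[
b=\lceil C_2K/T\rceil,\qquad\sigma^2=\min\big\{b/K,\ (3200\,T)^{-1/2}\big\}.
\]
If $T\ge4C_2$, then $2b\le K$. We also have $b\log(1+T/K)\le C_2+\log(1+T/K)$. If $\cE\le\log(1+T/K)/(512C_2)$, it follows that
\[
e^{128b\cE}\le e\,(1+T/K)^{1/4}.
\]
On the other hand,
\[
\sigma^2T\ge\min\big\{\max\{C_2,T/K\},\ \sqrt{T/3200}\big\}.
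\]
Choosing first $C_2$ and then the lower limit on $T$ large enough, we obtain
\begin{equation}\label{eq:par}
\sigma^2T\ge C_1e^{32+128b\cE},\qquad\sigma^4d\le\tau/3200.
\end{equation}

\emph{Step 2: two independent groups.} Choose two disjoint groups of $b$ devices. For each device in them, write $g_k=\sqrt{1-\alpha}\,g_k'+\sqrt\alpha\,g_k''$, with independent standard Gaussian terms and $\alpha=\sigma^2K/b\le1$. Let $\omega_k$ consist of $g_k''$ and the device's private randomness.

Let $\cF_0$ be generated by $m_0$, the $g_k'$, the data and randomness of all other devices, the common randomness, and the server's randomness. Then
\[
\xi=\xi_0+\sigma(G_1+G_2),
\]
where $\xi_0$ is $\cF_0$-measurable and $G_j=b^{-1/2}\sum_{k\in\text{group }j}g_k''$. The vectors $G_1,G_2$ are standard Gaussian, independent of each other and of $\cF_0$.

Give each group its own continuous-time channel. On the interval $(i-1,i]$, its drift is the sum of the group's symbols $x_{k,i}$. Its noise is an independent Brownian motion with variance $1/2$ per unit time. Adding the two increments and the symbols of the other devices reproduces $y_i$. Let $\cF_t$ be generated by $\cF_0$ and both paths up to time $t\le n$. Then $\hat m$ is $\cF_n$-measurable.

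The likelihood of the paths is a product of two factors, each involving the $\omega_k$ of one group only. Therefore $G_1$ and $G_2$ are independent given $\cF_t$, also when $t$ is a stopping time. The drifts are bounded and piecewise constant, so Bayes' formula shows that the conditional expectations used below are continuous in $t$.

\emph{Step 3: linearization.} Put $R=\sigma^2(\|G_1+G_2\|^2-2d)/4$ and $w_m=m-\xi_0/2$. By \eqref{eq:L},
\[
L'(m):=L(m,\xi)+R-\Delta/2=\beta_m+\sigma\ip{w_m}{G_1+G_2},
\]
where $\beta_m$ is $\cF_0$-measurable. Given $\xi$, the vector $(G_1+G_2)/\sqrt2$ has law $\cN(\sigma\xi/\sqrt2,(1-\sigma^2)I)$. A Gaussian integral gives $\E_\QQ[e^R|\xi]\le\exp(\sigma^4(d+\|\xi\|^2)/2)$. Since $\sum_me^{L(m,\xi)}$ is the likelihood ratio of $\xi$ between $\PP$ and $\QQ$,
\begin{align}
\sum_{m\in\cM}\E_\QQ e^{L'(m)}&\le e^{-\Delta/2}\,\E_\PP\,e^{\sigma^4(d+\|\xi\|^2)/2}\nonumber\\
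&\le e^{5\sigma^4d-\Delta/2}\le1.\label{eq:mass}
\end{align}

We use the tail bound $\PP(|\chi_d^2-d|>x)\le2e^{-\min\{x^2/d,\,x\}/8}$ with $x=\Delta/\sigma^2$. Together with \eqref{eq:par}, it gives $\QQ(|R|>\Delta/2)\le2e^{-\tau}$.

Suppose that $|R|\le\Delta/2$ and $\Delta\le L(m,\xi)\le2\Delta$. Then $L'(m)\ge0$. Moreover, $\|\xi-2m\|^2\ge1.9d$ by \eqref{eq:L}, and $\|\xi-\xi_0\|^2\le2\sigma^2d+2\Delta\le0.1d$, so that $\|w_m\|^2\ge d/4$. It thus suffices to prove
\begin{equation}\label{eq:goal}
\QQ\big(L'(\hat m)\ge0,\ \|w_{\hat m}\|^2\ge d/4\big)\le9e^{-\tau/4}.
\end{equation}

\emph{Step 4: the shortlist.} Consider the continuous martingales $Z_t(m)=\E_\QQ[e^{L'(m)}|\cF_t]$. If $Z_0(m)\ge e^{-\tau}$ and $\|w_m\|^2\ge d/4$, then
\begin{align*}
\QQ(L'(m)\ge0\,|\,\cF_0)&\le\E_\QQ[e^{L'(m)/2}|\cF_0]\\
&=Z_0(m)^{1/2}e^{-\sigma^2\|w_m\|^2/4}\le Z_0(m)e^{-\tau},
\end{align*}
because $\sigma^2T\ge24$. By \eqref{eq:mass}, such words contribute at most $e^{-\tau}$ to \eqref{eq:goal}. The event $Z_n(\hat m)<e^{-\tau}$ contributes at most $e^{-\tau}$, by Markov's inequality given $\cF_n$.

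In the remaining case, $\hat m$ belongs to the \emph{shortlist} $\cL$ of words whose martingale starts below $e^{-\tau}$ and reaches that level by time $n$. For $m\in\cL$, let $t_m$ be the hitting time, and define
\[
\ell_j(m)=\sigma\ip{w_m}{G_j}-\log\E_\QQ\big[e^{\sigma\ip{w_m}{G_j}}\,\big|\,\cF_{t_m}\big].
\]
Conditional independence and $Z_{t_m}(m)=e^{-\tau}$ give
\begin{gather}
L'(m)=-\tau+\ell_1(m)+\ell_2(m),\label{eq:split}\\
\QQ\big(\ell_j(m)\ge x\,\big|\,\cF_{t_m},G_{3-j}\big)\le e^{-x}.\label{eq:markov}
\end{gather}
Optional stopping and \eqref{eq:mass} give $\E_\QQ|\cL|\le e^\tau$. Together with \eqref{eq:markov}, this shows that, except with probability $3e^{-\tau}$,
\begin{equation}\label{eq:reg}
|\cL|\le e^{2\tau}\quad\text{and}\quad\ell_1(m),\ell_2(m)\le2\tau\ \text{ for all }m\in\cL.
\end{equation}

\emph{Step 5: no shortlisted word wins.} Let $\cL_j=\{m\in\cL:\ell_j(m)\ge-\tau\}$. Up to a term common to all words, $\ell_1(m)=\sigma\ip m{G_1}+o_m$, where the offsets and the list $\cL$ are $\cF_n$-measurable. If \eqref{eq:reg} holds and $|\cL_1|>e^{\tau/4}$, then $G_1$ lies in the set $\cT$ of Lemma~\ref{lem:ties} for this list and these offsets. We take $\cT$ to be empty when $|\cL|>e^{2\tau}$.

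Condition on $\cF_0$, on the variables and noise of group 2, and on the Brownian bridges of the noise of group 1 between integer times. What remains is a feedback protocol for $b$ independent devices with noise variance $1/2$, whose output determines $\cT$. Apply Lemma~\ref{lem:info} with $E=2\cE d$, then Lemma~\ref{lem:ties} and \eqref{eq:par}:
\[
\QQ(G_1\in\cT)\le e^{4b\cE d}\Big(\frac{C_1}{\sigma^2T}\Big)^{d/32}\le e^{-d}.
\]
The same holds for group 2. At a further cost of $2e^{-d}$, we may therefore assume $|\cL_1|,|\cL_2|\le e^{\tau/4}$.

Now suppose that $L'(m)\ge0$ for some $m\in\cL$. By \eqref{eq:split} and \eqref{eq:reg}, $m$ belongs to $\cL_1\cap\cL_2$, and $\ell_j(m)\ge\tau/2$ for some $j$. Consider $j=2$. Order $\cL_1$ by hitting times, breaking ties by a fixed order. The event that a given word $m$ is among the first $\lfloor e^{\tau/4}\rfloor$ members of $\cL_1$ is determined by $\cF_{t_m}$ and $G_1$. By \eqref{eq:markov} and a sum over $m$, the probability that one of these members has $\ell_2\ge\tau/2$ is at most $e^{\tau/4}e^{-\tau/2}$. The case $j=1$ is symmetric.

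The total is $5e^{-\tau}+2e^{-d}+2e^{-\tau/4}\le9e^{-\tau/4}$, which proves \eqref{eq:goal}. Since $\tau=20\Delta$, inequality \eqref{eq:com} becomes
\begin{equation}\label{eq:miss}
\PP\big(\hat m=m,\ \Delta\le L(m,\xi)\le2\Delta\big)\le11e^{-3\Delta}.
\end{equation}

\emph{Step 6: from search to sampling.} Under $\PP$ and given $m$, the variable $L(m,\xi)$ is an affine function of $\|g-m\|^2$. Its mean lies in $[\Delta-1,\Delta+\sqrt d/4]$, and its variance is $(d+2\|m\|^2)/8$. After rotating $m$ onto the diagonal, it is a sum of $d$ i.i.d.\ terms with bounded third central moments. Since $\Delta\ge4\log d$, the Berry--Esseen theorem gives
\[
\PP\big(\Delta\le L(m,\xi)\le2\Delta\big)\ge c\min\{1,\Delta/\sqrt d\}.
\]

Let $V_m$ be the set of outputs that are rounded to the true word $m$. Remove from the above event the cases $q_\cD(V_m)>e^{-\Delta}$ and $\sum_{m'\ne m}e^{L(m',\xi)}>e^{\Delta/2}$. By \eqref{eq:miss}, Lemma~\ref{lem:code}(c) and Markov's inequality, this removes probability at most $11e^{-2\Delta}+40e^{-\Delta/2}\le51/d^2$. An event of probability at least $c\min\{1,\sqrt d/T\}$ remains, on which
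\[
\pi_\cD(\{m\})\ge1-e^{-\Delta/2},\qquad q_\cD(V_m)\le e^{-\Delta}.
\]
On this event, $\TV\ge1/2$. Data processing through the indicator of $V_m$ shows that both KL divergences are at least $\Delta/4=d/(80T)$. Finally, under any coupling, with probability at least $1/2$ the posterior draw equals $m$ while the output is outside $V_m$. Lemma~\ref{lem:code}(a) then gives $W_2^2\ge\delta_0^2d/(8K)$. \hfill$\Box$

\end{document}
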